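# Linear Universal Approximators of Non-Negative Functions in $d\ge 2$ Dimensions: $d+1$ Kernels Are Necessary and Sufficient

Claude

*Autonomous unpublished manuscript*

## Abstract

On an interval, inverse M-kernels give a linear model that approximates every continuous non-negative function and is kept non-negative by one inequality per data point. We settle the corresponding problem in higher dimensions. For every $d$, we construct $d+1$ explicit continuous inverse M-kernels on $[0,1]^d$ whose models add up to a universal approximator of non-negative functions. Learning from $N$ arbitrary points reduces exactly to a problem with $(d+1)N$ coefficients and $(d+1)N$ linear inequalities. The model attains the optimal approximation rate for any prescribed Hölder exponent below $1/2$, and a bounded number of additional kernels covers any exponent below $1$. We then prove that $d+1$ is optimal for every $d\ge2$: no kernel scheme with at most $d$ inequalities per data point is universal, even with coupled or non-symmetric kernels. The proof turns such a scheme into a family of Markov chains and shows that their planar images cannot fill positive area.

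## 1 Introduction

Densities, intensities and many physical quantities are non-negative, and their estimates should be too. This is awkward for kernel methods. The representer theorem reduces learning to finitely many coefficients, but non-negativity is a constraint at infinitely many inputs. Non-negative coefficients keep the model linear and lose universality. Quadratic models are universal and require a semidefinite constraint [10].

Kim [7] showed that the conflict disappears in one dimension. If the Gram matrices of a kernel are inverse M-matrices, a kernel expansion that is non-negative at its data points is non-negative everywhere. The exponential kernel on an interval has this property and is universal. The main question left open in [7] is whether such approximators exist for multi-dimensional inputs.

In this paper, we show that they do, and we determine their exact cost. We call the number of linear inequalities per data point the *order* of a model. **The least order of a universal kernel scheme on $[0,1]^d$ is $1$ for $d=1$ and $d+1$ for every $d\ge2$.** The upper bound is attained by a sum of fixed, explicit kernels, with an exact representer theorem and approximation rates on arbitrary designs. The lower bound assumes neither symmetry, nor stationarity, nor a Hilbert space structure. We also show that for $d\ge 2$ continuously differentiable schemes fail at every order.

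Section 2 reviews earlier work and states the known results that we use. Section 3 constructs the model and proves its universality. Section 4 proves the lower bound, with one probabilistic lemma deferred to Appendix A. Section 5 discusses limitations.

## 2 Background

Throughout, $\mathcal X=[0,1]^d$, distances between inputs are measured in the maximum norm, and vector inequalities are entry-wise.

### 2.1 Kernel Approximators with Non-Negativity Constraints

An *inverse M-matrix* is an invertible non-negative matrix whose inverse has non-positive off-diagonal entries. In [7], a kernel $k$ is called an *inverse M-kernel* if every $N$-point Gram matrix $K$ becomes such a matrix after the addition of $s(N)I$. It is *strict* if no shift is needed. For a strict kernel, the model

$$f=\sum_{n=1}^N\alpha_nk(x_n,\cdot),\qquad K\alpha\ge0,$$

is globally non-negative. The multi-dimensional examples in [7] use a shift of order $N$ and come with no universality result.

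Products of one-dimensional kernels do preserve non-negativity on Cartesian grids, but the grid generated by $N$ scattered points can have $N^d$ nodes. The quadratic models of [10] work in every dimension and have been developed further in [15, 17]. Exact non-negative spline smoothing has recently been treated as a semi-infinite program in one dimension [1].

### 2.2 Superpositions and Potential Theory

Our construction borrows its geometry from work on Hilbert's thirteenth problem. Kolmogorov represented continuous functions of $d$ variables as sums of $d+1$ functions on trees [8], and then as sums of $2d+1$ functions on lines [9]. Covers by several families of disjoint small sets come from these papers and from Ostrand [13]. Sternfeld proved that $2d+1$ is optimal for $d\ge2$ [18], and related dimension to the one-point fibres of maps into trees [19]. Our Lemma 8 belongs to that line of work.

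We add non-negative summands, an explicit kernel representation, and rates on scattered data. Our lower bound does not assume a superposition structure: it derives one from positivity.

The connection between inverse M-matrices and Markov chains is classical [2]. Related dimension restrictions are known for Lévy processes that hit points [6] and for resistance forms satisfying geometric assumptions [16]. Multi-scale sums of intersection kernels appear in the pyramid match kernel [3].

### 2.3 Ultrametric Matrices and Dimension Theory

**Lemma 1** (Martínez, Michon and San Martín [11]). *Let $A$ be a symmetric non-negative matrix of size at least two. Suppose that $A_{ij}\ge\min(A_{il},A_{lj})$ for all $i,j,l$, and $A_{ii}>A_{ij}$ for $j\ne i$. Then $A$ is invertible, and $A^{-1}$ is diagonally dominant with positive diagonal and non-positive off-diagonal entries.*

A *Cantor manifold* is a compact metric space of finite topological dimension $n\ge1$ that cannot be disconnected by removing a set of dimension at most $n-2$. In particular, it is connected and has more than one point.

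**Lemma 2** ([4, Theorem VI 8] and [21, Chapter II]).

*(a) Every compact metric space of finite dimension $n\ge1$ contains a Cantor manifold of dimension $n$.*

*(b) If a closed subset of a cube separates two points, then one of its connected components separates them.*

## 3 Sums of Inverse M-Kernels

We first define the class of models in which the optimal order is determined.

**Definition 1** (Kernel schemes). A *kernel scheme of order $r$* consists of a linear space $V_x\subset C(\mathcal X;\mathbb R^r)$ for each $x\in\mathcal X$, and a continuous map $w:\mathcal X\to\mathbb R_+^r$. For finite $S\subset\mathcal X$, write $V_S=\sum_{x\in S}V_x$, and put $V=\bigcup_SV_S$. We require:

1. *Interpolation.* For every $g\in V$ and finite $S$, some element of $V_S$ agrees with $g$ on $S$.
2. *Positivity.* If $g\in V_S$ is non-negative on $S$, then it is non-negative on $\mathcal X$.
3. *Strict feasibility.* Some $g\in V$ has all components positive at some point.

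The model on the design $S$ is

$$\mathcal A_S=\{\,w\cdot g:\ g\in V_S,\ g(x)\ge0\text{ for all }x\in S\,\}.$$

The scheme is *universal* if $\bigcup_S\mathcal A_S$ is uniformly dense in the continuous non-negative functions.

The model has $r|S|$ inequalities, and positivity implies $\dim V_S\le r|S|$. The basic example is a continuous positive semi-definite matrix-valued kernel, with $V_x$ spanned by its columns at $x$. Interpolation then follows from orthogonal projection, and positivity says that the constraints at the data suffice. The strict inverse M-kernel models of [7] have order one.

### 3.1 Additive Inverse M-Kernel Models

Call a kernel *ultrametric* if it is continuous, positive-valued and positive semi-definite, and

$$k(x,y)\ge\min\{k(x,z),k(z,y)\}\qquad\text{for all }x,y,z.$$

Given such kernels $k_1,\dots,k_r$, with Gram matrices $K_\ell$ on $S=\{x_1,\dots,x_N\}$, consider

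$$f=\sum_{\ell=1}^r\sum_{n=1}^N\alpha_{\ell n}k_\ell(x_n,\cdot),\qquad K_\ell\alpha_\ell\ge0\quad(1\le\ell\le r).\tag{1}$$

Let $\mathcal H_\ell$ be the reproducing kernel Hilbert space of $k_\ell$.

**Theorem 1** (Non-negativity and representer theorem). *Each $k_\ell$ is an inverse M-kernel for every positive shift, however small, and (1) is the model of a kernel scheme of order $r$. For any loss $L$ and $\lambda>0$, the problem*

$$\min\Big\{L(f(x_1),\dots,f(x_N))+\lambda\sum_\ell\|g_\ell\|_{\mathcal H_\ell}^2:\ f=\sum_\ell g_\ell,\ \ g_\ell\in\mathcal H_\ell,\ \ g_\ell\ge0\text{ on }\mathcal X\Big\}$$

*has the same value and minimizing functions as*

$$\min\Big\{L\Big(\sum_\ell K_\ell\alpha_\ell\Big)+\lambda\sum_\ell\alpha_\ell^\top K_\ell\alpha_\ell:\ K_\ell\alpha_\ell\ge0\text{ for all }\ell\Big\}.$$

*Proof.* Drop the index $\ell$. Fix $x\notin S$ and put $\mathbf k(x)=(k(x_n,x))_n$. For $s>0$, Lemma 1 applies to $sI$ plus the Gram matrix on $\{x\}\cup S$. The first row of its inverse is a positive multiple of $(1,-u_s^\top)$, where $u_s=(K+sI)^{-1}\mathbf k(x)$. Thus $u_s\ge0$, and its entries sum to at most one.

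A limit point as $s\downarrow0$ satisfies $u\ge0$ and $Ku=\mathbf k(x)$. Hence $K\alpha\ge0$ implies $\mathbf k(x)^\top\alpha=u^\top K\alpha\ge0$. This proves positivity for $V_x=\bigoplus_\ell\mathbb R\,k_\ell(x,\cdot)$. Take $w=(1,\dots,1)$. Strict feasibility is clear.

Orthogonal projection onto the span of the $k_\ell(x_n,\cdot)$ preserves values on $S$, which gives interpolation. By positivity it also preserves global non-negativity. It strictly decreases the norm of every function outside the span. ■

### 3.2 Construction of the Kernels

Fix an integer $p\ge1$ and an exponent $0<\beta<p/(p+1)$. We construct $r=p(d+1)$ kernels; the principal case is $p=1$. Set

$$a=\frac1{8(d+1)},\qquad B=b^p,\qquad h_j=b^{-j}.$$

Here $b\ge8/a$ is an integer with $b\equiv1\pmod{d+1}$. It will be chosen large in terms of $d,p,\beta$.

**Shifted grids.** For $q=0,\dots,d$, let $G_q=\mathbb Z+q/(d+1)$. These sets partition $8a\mathbb Z$, and $BG_q\subset G_q$. A *$q$-cell* is an open unit cube with vertices in $G_q^d$. Its *core* consists of its points at distance at least $a$ from its boundary. For $y\in\mathbb R^d$, define

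$$\chi_q(y)=\min\Big\{1,\Big(a^{-1}\min_i\operatorname{dist}(y_i,G_q)-2\Big)_+\Big\},\qquad \psi_q=\frac{\chi_q}{\chi_0+\dots+\chi_d}.$$

Each coordinate is within $3a$ of at most one grid. There are $d$ coordinates and $d+1$ grids, so some $\chi_q(y)$ equals one. Thus the $\psi_q$ form a Lipschitz partition of unity.

**Staircases.** Define $\sigma_q:\mathbb R\to\mathbb R$ to equal $t+1/2$ on $[t+a,t+1-a]$ for each $t\in G_q$, and interpolate linearly between these intervals. It has Lipschitz constant $\Lambda=1/(2a)$ and moves points by at most $1/2$. The equation

$$\Theta_q(t)=B^{-1}\sigma_q(\Theta_q(Bt))\tag{2}$$

is a fixed-point equation for a contraction of ratio $\Lambda/B$. It has a unique continuous solution at bounded distance from the identity. With $\theta=1-\log\Lambda/\log B$, we have

$$|\Theta_q(t)-t|\le B^{-1},\qquad |\Theta_q(t)-\Theta_q(t')|\le3|t-t'|^\theta\quad\text{if }|t-t'|\le1.\tag{3}$$

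The first bound follows from $\|\Theta_q-\mathrm{id}\|_\infty\le B^{-1}(1/2+\|\Theta_q-\mathrm{id}\|_\infty)$. For the second, choose $n$ with $B^{-n-1}<|t-t'|\le B^{-n}$ and iterate (2) $n$ times. The difference is at most $(\Lambda/B)^n(B^n|t-t'|+2/B)\le3\Lambda^n|t-t'|$.

We apply $\sigma_q$ and $\Theta_q$ to vectors coordinate-wise. Then $\sigma_q$ is constant on the core of each $q$-cell.

**Bumps and kernels.** A *bump* $v=(j,q,U)$ consists of a level $j\ge0$, a shift $q$ and a $q$-cell $U$. For $x\in\mathcal X$, put

$$\phi_v(x)=(\psi_q\mathbf 1_U)(\Theta_q(x/h_j)),\qquad D_v=\{x\in\mathcal X:\Theta_q(x/h_j)\in\operatorname{core}U\}.$$

Discard bumps that vanish identically. By (3), $\{\phi_v>0\}\subset D_v\subset h_jU$. Also,

$$|\phi_v(x)-\phi_v(y)|\le C_d\Big(\frac{|x-y|}{h_j}\Big)^\theta,\qquad \Big|\sum_{v\text{ of level }j}\phi_v-1\Big|\le\eta:=\frac{C_d}B,\tag{4}$$

where $C_d$ depends only on $d$.

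The *class* of $v$ is $(q,\ j\bmod p)$. Number the classes $1,\dots,r$, and define

$$k_\ell(x,y)=1+\sum_{v=(j,q,U)\text{ of class }\ell}h_j\min\{\phi_v(x),\phi_v(y)\}.\tag{5}$$

Each level contributes at most one non-zero term. The series therefore converges uniformly, and $1\le k_\ell\le3$.

**Lemma 3.** *If $v'\ne v$ have the same class and the level of $v'$ is at most that of $v$, then $\phi_{v'}$ is constant on $D_v$. The kernels (5) are ultrametric.*

*Proof.* At equal levels, $\phi_{v'}$ vanishes on $D_v$. Otherwise the levels satisfy $j=j'+np$ with $n\ge1$. By (2), $\Theta_q(x/h_{j'})$ is obtained by applying $B^{-1}\sigma_q$ to $\Theta_q(x/h_j)$ a total of $n$ times. On $D_v$, the first application already gives a constant.

Consequently, any two sets $\{\phi_v>t\}$ from one class, with $t\geq 0$, are nested or disjoint. Moreover,

$$\min\{\phi_v(x),\phi_v(y)\}=\int_0^1\mathbf 1_{\{\phi_v>t\}}(x)\,\mathbf 1_{\{\phi_v>t\}}(y)\,dt.$$

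Thus $k_\ell$ is positive semi-definite, and $k_\ell(x,y)-1$ is the total weight of the sets containing both points.

The sets containing $z$ form a chain. Those that also contain $x$ form an upper segment of this chain, as do those that also contain $y$. Every set in the smaller segment contains both $x$ and $y$. This proves the ultrametric inequality. ■

### 3.3 Universal Approximation

Let $\mathcal F^\beta_+$ consist of the functions $f:\mathcal X\to[0,1]$ with $|f(x)-f(y)|\le|x-y|^\beta$.

**Lemma 4** (Non-negative expansion). *If $b$ is large enough, every $f\in\mathcal F_+^\beta$ has a uniformly convergent expansion $f=\sum_vc_v\phi_v$ with $0\le c_v\le3b^\beta h_j^\beta$ at level $j$.*

*Proof.* Start with $R_0=f$. At level $j$, define

$$c_v=(1-\eta)\inf_{\{\phi_v>0\}}R_j,\qquad F_j=\sum_{v\text{ of level }j}c_v\phi_v,\qquad R_{j+1}=R_j-F_j.$$

Write $m_j=\max R_j$ and $o_j=\max_{|x-y|\le h_j}|R_j(x)-R_j(y)|$. If $R_j\ge0$, then (4) gives $(1-\eta)^2(R_j-o_j)_+\le F_j\le R_j$. Hence all residuals are non-negative, and

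$$m_{j+1}\le2\eta m_j+o_j.\tag{6}$$

We prove by induction that $m_j\le3b^\beta h_j^\beta$ and $o_j\le2h_j^\beta$. Both hold for $j=0$. The first bound propagates by (6) once $6\eta b^\beta\le1$, which holds for large $b$.

For the second, take $|x-y|\le h_j$ and $i=j-n$ with $n\ge1$. Put $c=(1-\eta)R_i(x)$. At most $2(d+1)$ bumps of level $i$ are non-zero at $x$ or $y$, and each has $|c_v-c|\le2o_i$. Splitting $c_v=(c_v-c)+c$ and using both parts of (4), we obtain

$$|F_i(x)-F_i(y)|\le Co_ib^{-\theta n}+Cm_i\min\{b^{-p},b^{-\theta n}\},$$

with $C$ depending only on $d$. Therefore

$$\frac{o_j}{h_j^\beta}\le1+C\sum_{n\ge1}\Big(b^{(\beta-\theta)n}+b^{\beta(n+1)-\theta\max(n,p)}\Big).$$

Let $\kappa=\theta-\beta(p+1)/p$, which tends to a positive limit as $b\to\infty$. Since $n+1\le\frac{p+1}p\max(n,p)$, both terms are at most $b^{-\kappa n}$. The right side is thus at most two for large $b$. Finally, $c_v\le m_j$ and $m_j\to0$. ■

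Fix such a $b$. The *fill distance* of a design $S$ is $h=\max_{x\in\mathcal X}\operatorname{dist}(x,S)$.

**Lemma 5** (Recovering a bump from two data points). *Suppose that $h\le ah_J/4$. For each bump $v=(j,q,U)$ of class $\ell$ with $j\le J$, there are $x^+,x^-\in S\cap D_v$ such that*

$$k_\ell(x^+,\cdot)-k_\ell(x^-,\cdot)=h_j\phi_v+\varepsilon_v,\qquad \|\varepsilon_v\|_\infty\le h_J.$$

*The error $\varepsilon_v$ vanishes at distance greater than $h_j$ from $h_jU$.*

*Proof.* Let $x$ maximize $\phi_v$, and put $y=\Theta_q(x/h_j)$. Round its coordinates as follows. If a coordinate is within distance less than $3a$ of a point of $G_{q'}$, with $q'\ne q$, move it to that point. Otherwise move it to the midpoint of the interval of $8a\mathbb Z$ containing it. Call the result $y^+$.

This point lies in $U\cap[0,b^j]^d$. Indeed, a coordinate of $y$ outside $[0,b^j]$ is within $B^{-1}$ of an endpoint. In that case $q\ne0$, because $\phi_v(x)>0$, so the coordinate is rounded to the endpoint.

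On the ball of radius $a/2$ about $y^+$, every $\chi_{q'}$ is constant. Rounding makes $\chi_q$ equal to one and increases none of the others. This ball therefore lies in the core of $U$, and $\psi_q\ge\max\phi_v$ on it.

At least one endpoint of the first coordinate interval of $U$ lies in $[0,b^j]$. Move the first coordinate of $y^+$ towards that endpoint until their distance is $3a/2$. Call the result $y^-$. Its ball of radius $a/2$ lies in the core of $U$, and $\psi_q$ vanishes there.

Choose $z^\pm\in[0,b^j]^d$ within $B^{-1}$ of $y^\pm$, with $Bz_1^\pm\in G_q$. Choose $x^\pm\in S$ within $h$ of $h_jz^\pm$. By (3),

$$|\Theta_q(x^\pm/h_j)-y^\pm|\le2/B+a/4\le a/2.$$

Thus $x^\pm\in D_v$, $\phi_v(x^+)=\max\phi_v$ and $\phi_v(x^-)=0$.

In the difference of kernels, levels below $j$ cancel by Lemma 3, and level $j$ contributes $h_j\phi_v$. At a level $i=j+np\le J$ with $n\ge1$, the number $x_1^\pm/h_i$ is within $a/4$ of $B^nz_1^\pm\in G_q$. By (3), all bumps of that level and class vanish at $x^\pm$. The remaining levels contribute at most $\sum_{i>J}h_i\le h_J$, and only within distance $h_{J+1}$ of $x^+$ or $x^-$. ■

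**Theorem 2** (Linear universal approximation in every dimension). *For the kernels (5), there is a constant $C$ such that every design $S$ with fill distance $h$ satisfies*

$$\sup_{f\in\mathcal F_+^\beta}\ \inf_{\tilde f\in\mathcal A_S}\|f-\tilde f\|_\infty\le Ch^\beta.$$

*In particular, $p=1$ gives a universal scheme of order $d+1$.*

*Proof.* We may assume $h\le a/4$. Take the largest $J$ with $h\le ah_J/4$. In the expansion of Lemma 4, let $g_\ell\ge0$ be the sum over class $\ell$.

Discard the levels above $J$, and replace each remaining $\phi_v$ by $h_j^{-1}(k_\ell(x^+,\cdot)-k_\ell(x^-,\cdot))$. This gives a kernel expansion $\tilde g_\ell$ on $S$. At each level, the errors in Lemma 5 have bounded overlap. Hence

$$\|g_\ell-\tilde g_\ell\|_\infty\le\delta:=C\sum_{j>J}h_j^\beta+Ch_J\sum_{j\le J}h_j^{\beta-1}\le C'h^\beta.$$

Since $1\le k_\ell\le3$, the expansion $\tilde g_\ell+\delta k_\ell(x_1,\cdot)$ is non-negative and lies within $4\delta$ of $g_\ell$. The sum over $\ell$ belongs to $\mathcal A_S$. Universality follows because non-negative Hölder functions are dense in the non-negative continuous functions. ■

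When $h\asymp N^{-1/d}$, the error is $O(N^{-\beta/d})$. No linear space of dimension $O(N)$ does better on this class, even without the non-negativity constraint [14].

**Corollary 1** (Regression). *Observe $f\in\mathcal F^\beta_+$ at $N$ inputs with independent centred noise of bounded variance. Let $\hat f$ be a least-squares fit in $\mathcal A_S$, where $S$ is a regular grid of $m\asymp N^{d/(2\beta+d)}$ points. Its expected mean squared error at the inputs is $O(N^{-2\beta/(2\beta+d)})$, the classical minimax rate [20].*

*Proof.* The fitted vectors form a polyhedral cone in a subspace of dimension at most $rm$. Projection onto this cone is non-expansive and ignores noise orthogonal to the subspace. Theorem 2 therefore bounds the error by $C(m^{-2\beta/d}+rm/N)$. ■

## 4 Optimality of the Order

We now consider an arbitrary kernel scheme. The following lemma is proved in Appendix A.

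**Lemma 6.** *Let $E\subset\mathbb R^2$ and $C<\infty$. Suppose that for every finite $E'\subset E$ there is a process*

$$Y_n=Y_0+M_n+A_n,\qquad 0\le n\le n_0,$$

*on a finite filtered probability space that visits each point of $E'$ with probability at least $1/2$. Suppose that $Y_0$ is deterministic, $M$ is a martingale, $A$ is predictable, $M_0=A_0=0$, and*

$$|Y_0|+\mathbb E|M_{n_0}|^2+\mathbb E\sum_n|A_{n+1}-A_n|\le C.$$

*Then the closure of $E$ has zero area.*

### 4.1 Local Structure of Kernel Schemes

**Lemma 7.** *For every kernel scheme of order $r$, there are a closed $d$-dimensional cube $Q'\subset\mathcal X$, families $\mathcal U_1,\dots,\mathcal U_r\subset C(Q')$, possibly empty, and a constant $C$ with these properties.*

*(a) If $u,v$ belong to the same family, then $(u,v)(Q')\subset\mathbb R^2$ has zero area.*

*(b) Let $x,y_1,\dots,y_r\in Q'$. If $u(x)=u(y_i)$ for every $i$ and every $u\in\mathcal U_i$, then every $f\in\bigcup_S\mathcal A_S$ satisfies*

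$$f(x)\le C\sum_{i=1}^rf(y_i).\tag{7}$$

*If $V$ consists of $C^1$ functions, so do these families.*

*Proof.* **Step 1: localization.** Let $O$ be the non-empty relatively open set where strict feasibility holds. Choose $x_0\in O$ maximizing the dimension of $\{g(x_0):g\in V\}$. By interpolation, $V_{x_0}$ realizes all these values. In particular, it contains a function $\gamma$ whose components are positive at $x_0$.

By continuity and maximality, there is a closed cube $Q\subset O$ containing $x_0$ on which $\gamma>0$ and

$$\{g(x):g\in V_{x_0}\}=\{g(x):g\in V\}.\tag{8}$$

For $x\in Q$, call the functional

$$e_{x,i}(g)=g_i(x)/\gamma_i(x),\qquad g\in V,$$

a *state carried by $x$*. Equal functionals count as the same state. Every state takes the value one on $\gamma$.

**Step 2: Markov chains.** Fix a finite $T\subset Q$ containing $x_0$. We define a chain on the states carried by $T$. States carried by $x_0$ are absorbing.

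For any other state $e$, let $T'$ consist of the points of $T$ that do not carry $e$. Then $x_0\in T'$. By positivity and Farkas' lemma, there are $P(e,e')\ge0$ such that

$$e(g)=\sum_{e'\text{ carried by }T'}P(e,e')\,e'(g)\qquad(g\in V_{T'}).$$

Taking $g=\gamma$ shows that these weights sum to one. Use them as transition probabilities, and note that $P(e,e)=0$. We fix one such chain for each $T$.

Regard $g\in V$ as the function $e\mapsto e(g)$ on states. Functions in $V_{x_0}$ are harmonic everywhere. For $s\in T$, functions in $V_{\{x_0,s\}}$ are harmonic at every state not carried by $s$.

Let $g\in V_s$. By (8), write $g=g^0+g^1$, with $g^0\in V_{x_0}$ and $g^1(s)=0$. The positive and negative parts of $e\mapsto e(g^1)$ are subharmonic. This follows from convexity where $g^1$ is harmonic, and from their vanishing at the remaining states.

Thus, for finite $S\subset Q$, each $g\in V_S$ is a harmonic function plus a finite signed sum of bounded non-negative subharmonic functions. **The decomposition does not depend on $T\supset S\cup\{x_0\}$.**

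This has two consequences. First, every $g\in V_T$ is constant on each recurrent class. By interpolation, such a class is a single state, which must be absorbing. The chain therefore reaches a state carried by $x_0$ almost surely.

Second, a submartingale $Z$ with values in $[0,K]$ has a Doob decomposition $Z=Z_0+M+A$ satisfying

$$\mathbb EA_n\le K,\qquad \mathbb EM_n^2\le\sum_{l<n}\mathbb E(Z_{l+1}-Z_l)^2\le\mathbb EZ_n^2\le K^2.$$

So for any fixed $g,g'\in V_S$, the image of the chain under $(g,g')$ satisfies the moment bounds of Lemma 6, uniformly in $T$ and the time horizon.

**Step 3: hitting states.** For $y\in Q$, let $\Delta_y$ be the convex hull of the states carried by $x_0$ or $y$. Suppose that $e_{y,i}$ is a vertex of $\Delta_y$. By separation and interpolation, some $g\in V_{\{x_0,y\}}$ equals one at this state and is non-positive at all other states carried by $x_0$ or $y$.

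Choose a rational point $z\in Q$ so close to $y$ that $e_{z,i}(g)>1/2$. Stop the chain when it first reaches a state carried by $x_0$ or $y$. Optional stopping gives

$$\mathbb P_{e_{z,i}}(\text{the chain visits }e_{y,i})>1/2\qquad\text{for every }T\supset\{x_0,y,z\}.\tag{9}$$

**Step 4: a uniform cube.** The functional $g\mapsto w(y)\cdot g(y)$ is a non-negative combination of vertices of $\Delta_y$. Hence there are index sets $I,I_0$ and an integer $m$ such that

$$w(y)\cdot g(y)=\sum_{i\in I}c_ie_{y,i}(g)+\sum_{i\in I_0}c_i'e_{x_0,i}(g)\qquad(g\in V),\tag{10}$$

where all coefficients lie in $[1/m,m]$, and $e_{y,i}$ is a vertex for each $i\in I$. For these $i$, choose a rational point $z_i$ as in (9).

There are only countably many choices of $(I,I_0,m,(z_i)_{i\in I})$. By Baire's theorem, one choice works for all $y$ in a dense subset $D$ of a closed subcube $Q'$. By continuity and compactness of $[1/m,m]$, a representation (10) with the same $I,I_0,m$ holds at every point of $Q'$.

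For $i\in I$, let $\mathcal U_i$ consist of the functions $y\mapsto e_{y,i}(g)$, where $g\in V_S$ for some finite $S\subset Q$. Let the other families be empty.

Take $u,v\in\mathcal U_i$. By Step 2 and (9), Lemma 6 applies to $(u,v)(D)$. Indeed, any finite subset of $D$ can be included in $T$, and the strict inequality in (9) permits a finite time horizon. The closure of $(u,v)(D)$ is $(u,v)(Q')$, which proves (a).

Under the hypothesis of (b), the states $e_{x,i}$ and $e_{y_i,i}$ agree on $V_{\{x,y_i\}}$ for each $i\in I$. By interpolation, they agree on all of $V$. Every state in (10) at $x$ therefore occurs in (10) at some $y_i$. For $g\ge0$, this gives (7) with $C=m^2$. The final assertion follows from the definition of the states. ■

If all $y_i$ differ from $x$, inequality (7) rules out universality. A continuous non-negative function can equal one at $x$ and vanish at every $y_i$.

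### 4.2 The Lower Bound

**Lemma 8.** *Let $Q$ be a closed cube of dimension $d\ge2$, and let $\mathcal U_1,\dots,\mathcal U_d\subset C(Q)$. Suppose that $(u,v)(Q)$ has zero area whenever $u,v$ belong to the same family. Then there are $x\in Q$ and $y_1,\dots,y_d\in Q\setminus\{x\}$ with $u(x)=u(y_i)$ for all $i$ and all $u\in\mathcal U_i$.*

*Proof.* Replace each family by a countable uniformly dense subfamily. Call two points *$i$-equivalent* if no member of $\mathcal U_i$ distinguishes them.

For $u\in\mathcal U_i$, call a value $t$ *good* if $v(\{u=t\})$ has length zero for every $v\in\mathcal U_i$. By Fubini's theorem, almost every $t$ is good. A connected subset of a good level set lies in one $i$-class, since its image under each $v$ is a null interval.

Let $Z\subset Q$ be a Cantor manifold of dimension $n\ge2$. If $Z$ does not lie in one $i$-class, some $u\in\mathcal U_i$ is non-constant on it. Every good level strictly between $\min_Zu$ and $\max_Zu$ disconnects $Z$, so it meets $Z$ in dimension at least $n-1$. By Lemma 2(a), $Z$ then contains uncountably many disjoint Cantor manifolds of dimension at least $n-1$, each lying in one $i$-class. If $Z$ itself lies in one class, level sets of a non-constant coordinate function give the same conclusion.

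Start from a $d$-dimensional Cantor manifold in $Q$ and apply this for $i=1,\dots,d-1$. We obtain uncountably many disjoint non-degenerate continua $Z_t$, each lying in one $i$-class for every $i<d$. If one of them lies in a $d$-class, we are done.

Otherwise, choose for each $t$ points $x_t,x_t'\in Z_t$, a function $u\in\mathcal U_d$, and a good value $\tau$ with

$$u(x_t)<\tau<u(x_t').$$

For each $u$, we can take $\tau$ from a fixed countable dense set of good values. Uncountably many indices then share the same $(u,\tau)$. The set $Q\setminus\{u=\tau\}$ has countably many components. So there are two such indices $s\ne t$ for which $x_s,x_t$ share a component and $x_s',x_t'$ share a component.

By Lemma 2(b), some component $L$ of $\{u=\tau\}$ separates $x_t$ from $x_t'$. It also separates $x_s$ from $x_s'$, so it meets both $Z_t$ and $Z_s$. Take $x\in L\cap Z_t$ and $y_d\in L\cap Z_s$. They are distinct and $d$-equivalent. For $i<d$, take any $y_i\in Z_t\setminus\{x\}$. ■

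**Theorem 3** (Optimal order). *For $d\ge2$, the least order of a universal kernel scheme on $[0,1]^d$ is $d+1$.*

*Proof.* Theorem 2 supplies a scheme of that order. If $r\le d$, apply Lemma 8 to the families from Lemma 7, adding empty families if necessary. We obtain (7) with every $y_i\ne x$, so the scheme is not universal. ■

The non-smoothness of our construction is also unavoidable.

**Corollary 2** (Smooth schemes). *If $d\ge2$ and $V$ consists of $C^1$ functions, the scheme is not universal, whatever its order.*

*Proof.* Start with an open ball in $Q'$, and treat the families of Lemma 7 in turn. If some $u\in\mathcal U_i$ is non-constant on the current ball, shrink the ball so that $\nabla u$ never vanishes. Every $v\in\mathcal U_i$ has gradient parallel to $\nabla u$, since otherwise $(u,v)(Q')$ would contain an open set. Thus all members of $\mathcal U_i$ are constant along connected level hypersurfaces of $u$. If no such $u$ exists, they are constant on the ball.

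Every point $x$ of the final ball therefore has a partner $y_i\ne x$ for each family, and (7) applies. ■

## 5 Discussions

Linear universal approximation of non-negative functions is possible in every dimension with fixed continuous kernels. It requires $d+1$ inequalities per data point when $d\ge2$. The single-kernel model of [7] is special to one dimension.

**Future Work and Limitations** Our results are theoretical, and we report no experiments. The kernels are rough, the base $b$ may be large, and we have not optimized the constants. With exactly $d+1$ kernels, the optimal rate is proved only for $\beta<1/2$. We do not know whether this restriction is necessary.

The representer theorem constrains each summand to be non-negative. Theorem 2 shows that this preserves universality, but the resulting estimator can differ from the one obtained by constraining only the sum.

Finally, the lower bound concerns the schemes of Definition 1. It does not cover bases that change when other data points are added, as in Delaunay interpolation, or the $N$-dependent shifted constraints of [7].

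## References

[1] H. Arai and D. Kitahara. One-dimensional nonnegative spline smoothing via convex semi-infinite programming with a cutting-plane method. arXiv:2605.03711, 2026.

[2] C. Dellacherie, S. Martínez, and J. San Martín. *Inverse M-Matrices and Ultrametric Matrices*. Springer, 2014.

[3] K. Grauman and T. Darrell. The pyramid match kernel: Discriminative classification with sets of image features. In *ICCV*, 2005.

[4] W. Hurewicz and H. Wallman. *Dimension Theory*. Princeton University Press, 1941.

[5] I. Karatzas and S. Shreve. *Brownian Motion and Stochastic Calculus*, 2nd edition. Springer, 1991.

[6] H. Kesten. Hitting probabilities of single points for processes with stationary independent increments. *Memoirs of the AMS*, 93, 1969.

[7] H. Kim. Inverse M-kernels for linear universal approximators of non-negative functions. In *NeurIPS*, 2024.

[8] A. N. Kolmogorov. On the representation of continuous functions of several variables by superpositions of continuous functions of a smaller number of variables. *Doklady AN SSSR*, 108:179–182, 1956.

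[9] A. N. Kolmogorov. On the representation of continuous functions of many variables by superposition of continuous functions of one variable and addition. *Doklady AN SSSR*, 114:953–956, 1957.

[10] U. Marteau-Ferey, F. Bach, and A. Rudi. Non-parametric models for non-negative functions. In *NeurIPS*, 2020.

[11] S. Martínez, G. Michon, and J. San Martín. Inverse of strictly ultrametric matrices are of Stieltjes type. *SIAM Journal on Matrix Analysis and Applications*, 15:98–106, 1994.

[12] P. Mörters and Y. Peres. *Brownian Motion*. Cambridge University Press, 2010.

[13] P. A. Ostrand. Dimension of metric spaces and Hilbert's problem 13. *Bulletin of the AMS*, 71:619–622, 1965.

[14] A. Pinkus. *n-Widths in Approximation Theory*. Springer, 1985.

[15] A. Rudi and C. Ciliberto. PSD representations for effective probability models. In *NeurIPS*, 2021.

[16] K. Sasaya. Some inequalities between Ahlfors regular conformal dimension and spectral dimensions for resistance forms. arXiv:2211.11473, 2022.

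[17] B. M. Shali and H. J. van Waarde. Kernel-based identification of nonlinear port-Hamiltonian systems. arXiv:2606.12163, 2026.

[18] Y. Sternfeld. Dimension, superposition of functions and separation of points, in compact metric spaces. *Israel Journal of Mathematics*, 50:13–53, 1985.

[19] Y. Sternfeld. Mappings in dendrites and dimension. *Houston Journal of Mathematics*, 19:483–497, 1993.

[20] C. J. Stone. Optimal global rates of convergence for nonparametric regression. *Annals of Statistics*, 10:1040–1053, 1982.

[21] R. L. Wilder. *Topology of Manifolds*. American Mathematical Society, 1949.

## A Proof of Lemma 6

We use Lévy's theorem that a planar Brownian path has zero area almost surely [12, Theorem 2.24]. Norms in this appendix are Euclidean, and matrices carry the Frobenius norm.

**Continuous interpolation.** Realize each given process on Wiener space, generating its $n$th step from its past and the Brownian increment over $[n-1,n]$. Extend $M$ to the continuous martingale $M_t=\mathbb E[M_{n_0}\mid\mathcal F_t]$. Interpolate $A$ linearly; the result is adapted because $A$ is predictable.

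Change time using the continuous, strictly increasing clock

$$\operatorname{tr}\langle M\rangle_t+\operatorname{length}(A|_{[0,t]})+t/n_0,$$

and freeze the process at its endpoint. Now $A$ and $\operatorname{tr}\langle M\rangle$ are $1$-Lipschitz, and the expected duration is at most $C+1$. By Markov's inequality, each point of $E'$ is visited by time $\tau=4(C+1)$ with probability at least $1/4$.

**Passing to a limit.** Let $E'$ increase to a countable dense subset of $E$. The Burkholder–Davis–Gundy inequality gives $\mathbb E|M_t-M_s|^4\le C'|t-s|^2$. The laws of $(Y_0,M,A)$ on $[0,\tau]$ are therefore tight, and the second moments are uniformly integrable.

In a subsequential limit, $A$ is $1$-Lipschitz, $M$ is a continuous martingale, and $|M_t|^2-t$ is a supermartingale. Thus $\operatorname{tr}\langle M\rangle$ is again $1$-Lipschitz.

Passing through a fixed point is a closed condition on continuous paths. By the portmanteau theorem, the limit process $Y$ visits each point of the dense subset with probability at least $1/4$. Its range is compact, so the reverse Fatou lemma extends this to every point of $\overline E$. By Fubini's theorem,

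$$\operatorname{area}(\overline E)\le4\,\mathbb E\operatorname{area}(Y[0,\tau]).$$

**The range has zero area.** On an extension of the probability space, $M=\int\xi\,dW$, where $W$ is planar Brownian motion and $|\xi|\le1$ [5, Theorem 3.4.2]. Divide $[0,\tau]$ into $n$ intervals of length $\delta=\tau/n$. On the $i$th interval, approximate $\xi$ by its average $\xi_i$ over the preceding interval, with $\xi_1=0$. These adapted step processes converge to $\xi$ in $L^2(dt\otimes\mathbb P)$.

After translation and division by $\sqrt\delta$, the $i$th piece of $Y$ is at uniform distance $\rho_i$ from $\xi_iW^i$. Here $W^i$ is a standard Brownian path on $[0,1]$, independent of $\xi_i$. Doob's inequality and the Lipschitz bound on $A$ give

$$\frac1n\sum_i\mathbb E\rho_i^2\longrightarrow0.\tag{A1}$$

Let $\Gamma(\omega,\rho)$ be the area of the closed $\rho$-neighbourhood of a path $\omega$. For $\varepsilon>0$,

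$$\operatorname{area}(Y[0,\tau])\le\delta\sum_i\Big[\Gamma(\xi_iW^i,\varepsilon)+2\pi\big(\|W^i\|_\infty^2+\rho_i^2\big)\mathbf 1_{\{\rho_i>\varepsilon\}}\Big].$$

By (A1) and the Cauchy–Schwarz inequality, the expected contribution of the second term tends to zero. Hence, with $W$ now restricted to $[0,1]$,

$$\mathbb E\operatorname{area}(Y[0,\tau])\le\tau\sup_{|\zeta|\le1}\mathbb E\,\Gamma(\zeta W,\varepsilon).$$

If $\zeta_m\to\zeta$ and $\varepsilon_m\to0$, then

$$\Gamma(\zeta_mW,\varepsilon_m)\le\Gamma\big(\zeta W,\ \varepsilon_m+|\zeta_m-\zeta|\,\|W\|_\infty\big)\longrightarrow0$$

almost surely, by Lévy's theorem. Dominated convergence and compactness of $\{|\zeta|\le1\}$ show that the supremum tends to zero as $\varepsilon\downarrow0$. Therefore $\overline E$ has zero area. ■
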